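# Exact Equilibria of Zero-Sum Games from One Semi-smooth Newton Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Gao, Lin and Kroer proposed solving matrix games by a first-order warm start followed by regularized semi-smooth Newton (SSN) steps, and stated a local quadratic convergence theorem. We show that this theorem fails on a $3\times3$ game, and we replace it with a global, non-asymptotic theorem for every game. A new first-order warm start reaches a region where their iteration converges quadratically from its first step, and where one undamped Newton step gives an *exact* equilibrium. For an $n\times m$ game with payoffs in $[-1,1]$ and $\ell_1$ error-bound constant $\kappa$, the whole computation, including the Newton solve, takes $O(\kappa^2\log^3(n+m))$ matrix-vector products. No uniqueness or nondegeneracy is assumed. We also show that $\Omega(\min\{\kappa^2,n,m\})$ products are necessary. For games with a unique equilibrium, the optimal count drops to $\kappa$, up to logarithmic factors.

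## 1 Introduction to High-Precision Game Solving

Equilibrium computation in two-player zero-sum games is a basic task in optimization and underlies strong game-playing programs [Brown and Sandholm, 2018]. For a payoff matrix $A\in[-1,1]^{n\times m}$, the Nash equilibria are the saddle points of

$$\min_{x\in\Delta^n}\max_{y\in\Delta^m}x^\top Ay. \tag{1.1}$$

First-order methods access $A$ only through matrix-vector products. They reach duality gap $\epsilon$ with $\tilde O(1/\epsilon)$ products [Nemirovski, 2004], a bound recently improved to $\tilde O(\epsilon^{-2/3})$ [Karmarkar et al., 2026]. Restarting gives a condition number times $\log(1/\epsilon)$ [Gilpin et al., 2012]. All these bounds diverge as $\epsilon\to0$. Bounds on the time needed to identify the optimal support involve an additional nondegeneracy parameter of the limit point [Lu and Yang, 2023].

Linear programming gives exact solutions [Ye, 1992], and recent preprints announce strongly polynomial algorithms [OpenAI, 2026; arXiv:2612.15390]. These methods do not run in time nearly linear in the size of a general square payoff matrix.

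Yang et al. [2025] combine first- and second-order steps. They lift a first-order iterate and apply regularized SSN to the Douglas–Rachford residual $R$. Their main result (Theorem 4 there) asserts that $\|R(z_{k+1})\|\le C\|R(z_k)\|^2$ beyond an unspecified index $k_0$.

Degenerate solutions are the main difficulty for results of this kind. Fast local convergence is known under strict complementarity and an error bound [Hu et al., 2022]. Ding et al. [2026] and Ge et al. [2026] handle degeneracy by moving to extreme points or lower-dimensional faces. The former treat polyhedral projection, and the latter require a positive definite primal Hessian, which (1.1) lacks. We instead move into the relative interior of the equilibrium set, and we bound the cost of getting there. Our contributions are the following.

**A Corrected and Stronger Local Theorem.** The SSN iteration of Yang et al. can converge only linearly, however accurate the warm start. Around a strictly complementary equilibrium, we give an explicit ball in which it converges quadratically and one undamped step is exact.

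**A Global Guarantee for Every Game.** Let $N=n+m$. Our warm start enters such a ball after $O(\kappa^2\log^3N)$ products. The Newton system there reduces to one of rank $O(\kappa^2\log^2N)$, regardless of the size of the support. The resulting exact algorithm is deterministic, factors no matrix, and runs in time $\tilde O(\kappa^2(\mathrm{nnz}(A)+N))$. We know of no earlier bound for exact equilibria of arbitrary games in which the number of products depends only on an error-bound constant and $\log N$.

**Matching Lower Bounds.** The dependence on $\kappa$ is optimal, even among randomized algorithms. It is quadratic in general and, up to logarithms, linear when the equilibrium is unique.

## 2 Preliminaries and Technical Background

We work in exact real arithmetic, with exponentials and logarithms allowed. A *product* is one evaluation of $Aw$ or $A^\top u$. Unmarked norms are Euclidean or spectral.

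### 2.1 Two-Player Zero-Sum Games

Let $\mathcal S=\Delta^n\times\Delta^m$, let $v$ be the value of the game, and let $\mathcal E=X^*\times Y^*$ be the set of equilibria. For a profile $p=(x,y)\in\mathcal S$, define

$$M=\begin{bmatrix}0&A\\-A^\top&0\end{bmatrix},\qquad s(p)=\Big(Ay-\min_i(Ay)_i\,\mathbf 1,\ \ \max_j(A^\top x)_j\,\mathbf 1-A^\top x\Big).$$

Thus $s_i(p)\ge0$ is the loss from playing action $i$ in place of a best response. The vector $s(p)-Mp$ is constant on each player's block, so

$$\mathrm{gap}(p)=\max_{p'\in\mathcal S}\langle Mp,p-p'\rangle=\langle s(p),p\rangle .$$

Moreover, $s$ is affine on $\mathcal E$, and

$$\|s(p)-s(p')\|_\infty\le2\|p-p'\|_1\qquad(p,p'\in\mathcal S). \tag{2.1}$$

**Definition 1.** The *condition number* $\kappa$ is the least number $\kappa\ge1$ such that $\mathrm{dist}_1(p,\mathcal E)\le\kappa\,\mathrm{gap}(p)$ for all $p\in\mathcal S$. Equivalently,

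$$\mathrm{dist}_1(x,X^*)\le\kappa\big(\max_j(A^\top x)_j-v\big),\qquad \mathrm{dist}_1(y,Y^*)\le\kappa\big(v-\min_i(Ay)_i\big). \tag{2.2}$$

**Remark 1.** Yang et al. use the Euclidean measure $\delta(A)>0$ of Gilpin et al. [2012], the largest $\delta$ with $\delta\,\mathrm{dist}(p,\mathcal E)\le\mathrm{gap}(p)$ on $\mathcal S$. Comparing norms gives

$$1/\delta(A)\le\kappa\le\max\{1,\sqrt N/\delta(A)\},$$

so $\kappa$ is always finite. For $\pm1$ payoffs, $\|A\|\ge\sqrt{N/2}$, and hence $\kappa\le\max\{1,\sqrt2\|A\|/\delta(A)\}$. Duplicating actions leaves $\kappa$ unchanged, because a change in the total probability of a group of copies can be realized at the same $\ell_1$ cost.

**Definition 2.** An equilibrium $p^*$ has *margin* $\sigma>0$ if $p_i^*+s_i(p^*)\ge\sigma$ for every action $i$.

Since $p_i^*s_i(p^*)=0$, this says that every action is either played with probability at least $\sigma$ or loses at least $\sigma$.

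### 2.2 Operator Splitting and Semi-smooth Newton Methods

Fix $\gamma>0$, which we treat as a constant in $O(\cdot)$ bounds. Put $L=\|I\pm\gamma M\|=\sqrt{1+\gamma^2\|A\|^2}$, and let $\Pi$ be the projection onto $\mathcal S$. The Douglas–Rachford residual is

$$R(z)=\Pi z-(I+\gamma M)^{-1}(2\Pi z-z)=(I+\gamma M)^{-1}(z-\Pi z+\gamma M\Pi z). \tag{2.3}$$

We use three facts from Yang et al. [2025, Lemma 1 and Theorem 1]:

- $R$ is monotone and $1$-Lipschitz.
- If $R(z)=0$, then $\Pi z\in\mathcal E$.
- If $p\in\mathcal E$, then its *lift* $p-\gamma Mp$ belongs to $Z^*=R^{-1}(0)$.

Their SSN iteration is

$$z_{k+1}=z_k-(G_k+\mu_kI)^{-1}R(z_k),\qquad G_k\in\partial R(z_k),\quad\mu_k=\theta_k\|R(z_k)\|, \tag{2.4}$$

where $\partial R$ is the Clarke Jacobian. We allow any $\theta_k\in(0,\bar\theta]$ with $\bar\theta<\infty$, and we stop if $R(z_k)=0$.

**Lemma 1.** For all $z$, we have $\|R(z)\|\ge\tau\,\mathrm{dist}(z,Z^*)$, where $1/\tau=L\big(1+2L/(\gamma\delta(A))\big)$.

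**Lemma 2.** Let $G+G^\top\succeq0$, and suppose that $\|Gd\|\ge\tau'\|d\|$ for all $d\perp\ker G$. For $\mu>0$, the matrix $\mu(G+\mu I)^{-1}$ is the identity on $\ker G$. It maps $(\ker G)^\perp=\mathrm{range}\,G$ into itself with norm at most $\mu/\sqrt{\tau'^2+\mu^2}$.

### 2.3 First-Order Methods

A *capped simplex* is a nonempty set of the form $\{u\in\Delta^d:u\le c\}$. We use the following case of the Mirror Prox theorem with the entropy prox-function.

**Lemma 3** [Nemirovski, 2004]**.** Suppose each player's strategy set is a product of at most two capped simplices with at most $2N$ coordinates each. Let the payoff be $u^\top Dw+g^\top u+h^\top w$, where $|D_{ij}|\le\Lambda$. Mirror Prox finds a feasible pair with duality gap at most $\eta$ in $O(1+\Lambda\eta^{-1}\log N)$ iterations.

Each iteration takes $O(1)$ multiplications by $D$ and $D^\top$. It also takes $O(N\log N)$ other operations, since entropic projection onto a capped simplex reduces to sorting.

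## 3 Main Results

We first relate the behavior of Newton steps to margins. We then give an algorithm that produces a margin, and finally state its guarantee. All proofs are in Appendix A.

### 3.1 Linking Local Convergence to Equilibrium Margins

A small duality gap does not suffice for fast convergence of (2.4).

**Theorem 1.** Let

$$A=\begin{bmatrix}0&0&0\\1&-1&0\\0&1&-1\end{bmatrix}.$$

For every $\gamma$ and $\bar\theta$, there are profiles arbitrarily close to $\mathcal E$ with the following property. Started at the lift of such a profile, iteration (2.4) converges to a zero of $R$ without terminating, and

$$\frac{\|R(z_{k+2})\|}{\|R(z_k)\|}\longrightarrow\frac1{(2+3\gamma^2)^2}.$$

Moreover, $R$ is differentiable at every iterate, so no other choice of $G_k$ is available.

**Remark 2.** This contradicts Theorem 4 of Yang et al. as stated. Their proof uses $\|R(z_k+d)-R(z_k)-G_kd\|\le L_2\|d\|^2$ with one constant $L_2$ for all $k$. Strong semi-smoothness does not imply this when the steps keep crossing kinks of $R$.

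A positive margin keeps the kinks away and allows an exact step. Given $z$, let $p=\Pi z$. Let $P$ be the orthogonal projector onto

$$T=\{h:\ \mathrm{supp}\,h\subseteq\mathrm{supp}\,p,\ \text{each block of }h\text{ sums to }0\},$$

and define

$$H=PMP,\qquad\bar p=p-H^\dagger PMp,\qquad\bar z=\bar p-\gamma M\bar p. \tag{3.1}$$

**Theorem 2.** Let $p^*$ be an equilibrium with margin $\sigma$, let $z^*$ be its lift, and put $\varrho=\frac12\min\{1,\gamma\}\sigma$.

(i) If $\|z_0-z^*\|<\varrho$, then (2.4) converges to a zero of $R$, and for every $k\ge0$,

$$\|R(z_{k+1})\|\le\frac{\theta_k}{\tau}\|R(z_k)\|^2 .$$

(ii) If $\|z-z^*\|<\varrho/L$, then $\Pi z$ and $p^*$ have the same support, and (3.1) is an undamped Newton step: $\nabla R(z)(\bar z-z)=-R(z)$. Furthermore, $R(\bar z)=0$ and $\bar p\in\mathcal E$.

Part (i) is a quantitative form of the role that strict complementarity plays in Hu et al. [2022]. Part (ii) is related to the termination step of Ye [1992].

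Equilibria with positive margin always exist [Goldman and Tucker, 1956]. The next theorem shows that $\kappa$ controls both the size of the margin and the difficulty of the Newton system.

**Theorem 3.** The following hold in every game.

(i) For each action $i$, some equilibrium satisfies $p_i^*+s_i(p^*)\ge1/(512\kappa)$. In particular, a unique equilibrium has margin $1/(512\kappa)$.

(ii) If $P$ is defined by the support of an equilibrium with positive margin, then

$$\mathrm{rank}(PMP)\le\mathsf r(\kappa):=2\lceil32\kappa^2\ln(4n)\rceil\log_2(2m+1).$$

Anagnostides and Sandholm [2024] bound the condition number of a nondegenerate game using its margins and the conditioning of its support matrix. Part (i) goes in the opposite direction. Part (ii) uses Maurey's sampling argument, applied to games by Althöfer [1994] and Lipton and Young [1994], together with a volume comparison.

### 3.2 Algorithmic Framework

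Let $K\ge1$ be a guess for $\kappa$, and set

$$\varepsilon=\frac1{128K},\qquad\sigma=\frac{\varepsilon}{8N^2},\qquad\zeta=\frac{\min\{1,\gamma\}\,\sigma}{3(1+\gamma^2N^2)}. \tag{3.2}$$

Our first subroutine is an $\ell_1$ version of the restart scheme of Gilpin et al. [2012].

**Algorithm 1: Refine$(p,r,\zeta)$**, for $p=(x,y)\in\mathcal S$ and $0<r\le2$.

While $r>\zeta/2$, do the following.

1. Apply Mirror Prox, with target gap $r/(2K)$, to
$$\min_{a,b\in\Delta^n,\ b\le2x/r}\ \max_{y'\in\Delta^m}\ \big(x+\tfrac r2(a-b)\big)^\top Ay'.$$
2. Replace $x$ by $x+\frac r2(a-b)$.
3. Update $y$ in the same way using the game $-A^\top$, and halve $r$.

Return $(x,y)$.

**Lemma 4.** For $0<\zeta\le1$, Refine uses $O(K\log N\log(2/\zeta))$ products. Suppose $K\ge\kappa$, and suppose $x$ and $y$ are within $\ell_1$ distance $r$ of $X^*$ and $Y^*$, respectively. Then the output $q$ satisfies $\|q-p\|_1\le4r$ and $\mathrm{dist}_1(q,\mathcal E)\le\zeta$.

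Refinement alone may approach an equilibrium with no margin. To create one, we reward the players for using actions whose status is still undecided.

For a nonempty set $U$ of actions, the *bonus game* adds one copy of each $i\in U$. The copy has the same payoffs as $i$, except that its owner also receives $\varepsilon$ from the opponent. It may be played with probability at most $\varepsilon/|U|$. Adding the probability of each copy to that of its original gives a *merged* profile in $\mathcal S$. Capped rewards were used by Freund et al. [1985] to find the implicit equalities of a linear system.

The bonus changes losses and total probabilities by amounts of order $\varepsilon$. The total bonus paid, however, is at most $\varepsilon^2$. Returning to the equilibrium set therefore moves the profile by only $O(\kappa\varepsilon^2)$, which is too little to undo the effect of the bonus.

**Lemma 5.** Let $K\ge\kappa$. Let $p$ be the merged profile of a pair with gap at most $\varepsilon^2/32$ in the bonus game for $U$. For any $\zeta'\in(0,1]$, the profile $q=\mathrm{Refine}(p,2K\varepsilon^2,\zeta')$ satisfies $\mathrm{dist}_1(q,\mathcal E)\le\zeta'$, and

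$$q_i+s_i(q)\ge\frac{\varepsilon}{4|U|}\quad\text{for at least half of the actions }i\in U.$$

**Algorithm 2: WarmStart$(K)$.**

Let $U$ contain all $N$ actions. Repeat the following until $U$ is empty, but at most $\lfloor\log_2N\rfloor+1$ times.

1. Solve the bonus game for $U$ to gap $\varepsilon^2/32$ by Mirror Prox, and let $p$ be the merged profile.
2. Record $q=\mathrm{Refine}(p,2K\varepsilon^2,\zeta)$.
3. Delete from $U$ every $i$ with $q_i+s_i(q)\ge\varepsilon/(4N)$.

Return the lift of the average of the recorded profiles.

**Algorithm 3: Exact hybrid SSN method.**

For $K=1,2,4,\dots$, do the following.

1. Set $z=\mathrm{WarmStart}(K)$ and $p=\Pi z$. Let $P$ and $H$ be as in (3.1).
2. Starting from $h=0$, apply conjugate gradients to $H^\top Hh=-H^\top PMp$ until the system is solved or $\lceil\mathsf r(K)\rceil$ iterations have been made.
3. If $p+h\in\mathcal S$ and $\mathrm{gap}(p+h)=0$, return $p+h$.

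Applying $P$ takes $O(N)$ operations. Neither $H$ nor the resolvent $(I+\gamma M)^{-1}$ is ever formed.

### 3.3 Convergence Guarantee

**Theorem 4.** Let $A\in[-1,1]^{n\times m}$ be arbitrary.

(i) WarmStart$(K)$ uses $O(K^2\log^2N+K\log^3N)$ products. If $K\ge\kappa$, then iteration (2.4) started at its output $z_0$ converges to a zero of $R$, with

$$\|R(z_{k+1})\|\le\frac{\theta_k}{\tau}\|R(z_k)\|^2\qquad\text{for all }k\ge0.$$

Moreover, the single Newton step (3.1) from $z_0$ gives an exact equilibrium.

(ii) Without knowing $\kappa$, Algorithm 3 returns an exact equilibrium after

$$O(\kappa^2\log^2N+\kappa\log^3N)$$

products, with $O(N\log N)$ other operations per product.

(iii) If the equilibrium is unique, a variant without bonus games finds it with $O(\kappa\log N\log(N\kappa))$ products.

**Remark 3.** For a unique equilibrium, Theorems 2 and 3 also give a switching rule for the original hybrid method of Yang et al. Any profile with gap below $\min\{1,\gamma\}/(1024\kappa^2L^2)$ lifts into the ball of Theorem 2(ii), whichever method produced it.

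**Remark 4.** The number $\kappa$ can be exponential in the input length, so Theorem 4 is not a polynomial-time bound for all games. It also makes no claim about floating-point stability.

## 4 Lower Bounds

We now allow any randomized algorithm that accesses $A$ through adaptively chosen products. Query vectors may be arbitrary, and any measurable computation between queries is free.

**Theorem 5.** Each of the following classes carries a distribution on which every algorithm using at most $r-2$ products finds an exact equilibrium with probability zero.

(i) Games of size $n\times m$ with $\kappa\le8\sqrt r$, where $r\ge4$ is a power of two and $n,m\ge2r$.

(ii) Games of size $r\times r$ with a unique equilibrium and $\kappa\le11r$, where $r\ge3$.

The whole matrix can be read with $\min\{n,m\}$ products. Hence, for $K\ge16$ and $n,m\ge8$, the number of products needed to solve all $n\times m$ games with $\kappa\le K$ exactly is

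$$\min\{K^2,n,m\},\quad\text{up to a factor }O(\log^3N).$$

Part (ii) shows that the linear dependence on $\kappa$ in Theorem 4(iii) is also necessary.

## References

I. Althöfer. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 199, 1994.

I. Anagnostides and T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: A smoothed analysis. arXiv:2410.21636, 2024.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

N. Brown and T. Sandholm. Superhuman AI for heads-up no-limit poker: Libratus beats top professionals. *Science*, 359, 2018.

C. Ding, F. Feng, and X. Li. Semismooth Newton methods for degenerate polyhedral projection. arXiv:2607.12551, 2026.

R. Freund, R. Roundy, and M. Todd. Identifying the set of always-active constraints in a system of linear inequalities by a single linear program. MIT Sloan working paper, 1985.

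Y. Ge, P. Chen, and R. Jiang. Semismooth Newton methods for convex–linear minimax optimization with residual-scaled dual face correction. arXiv:2612.08853, 2026.

A. Gilpin, J. Peña, and T. Sandholm. First-order algorithm with $O(\ln(1/\epsilon))$ convergence for $\epsilon$-equilibrium in two-person zero-sum games. *Mathematical Programming*, 133, 2012.

A. Goldman and A. Tucker. Theory of linear programming. In *Linear Inequalities and Related Systems*, 1956.

J. Hu, T. Tian, S. Pan, and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. Preprint, 2022.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.

R. Lipton and N. Young. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

H. Lu and J. Yang. On the geometry and refined rate of primal-dual hybrid gradient for linear programming. Preprint, 2023.

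A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.

OpenAI. Strongly polynomial linear programming. Unreviewed preprint, November 2026.

*Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations.* arXiv:2612.15390, 2026.

D. Yang, Y. Gao, T. Lin, and C. Kroer. A direct second-order method for solving two-player zero-sum games. arXiv:2512.12910, 2025.

Y. Ye. On the finite convergence of interior-point algorithms for linear programming. *Mathematical Programming*, 57, 1992.

## A Proofs

### A.1 Proofs for Section 2

**Proof of Lemma 1.** Put $p=\Pi z$ and $g=z-p+\gamma Mp$. By (2.3), $\|g\|\le L\|R(z)\|$. For $p'\in\mathcal S$, we have $\langle z-p,p-p'\rangle\ge0$ and $\|p-p'\|\le2$. Therefore

$$\gamma\langle Mp,p-p'\rangle\le\langle g,p-p'\rangle\le2\|g\|.$$

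Thus $\mathrm{gap}(p)\le2\|g\|/\gamma$, and some $p^*\in\mathcal E$ satisfies $\|p-p^*\|\le2\|g\|/(\gamma\delta(A))$. Its lift $z^*$ satisfies $z-z^*=g+(I-\gamma M)(p-p^*)$. Taking norms proves the claim. ∎

**Proof of Lemma 2.** If $Gd=0$, then $d^\top(G+G^\top)d=0$, so $(G+G^\top)d=0$ and $G^\top d=0$. By symmetry, $\ker G=\ker G^\top$. Hence $(\ker G)^\perp=\mathrm{range}\,G$, and this subspace is invariant under $G$. On it,

$$\|(G+\mu I)d\|^2\ge\|Gd\|^2+\mu^2\|d\|^2\ge(\tau'^2+\mu^2)\|d\|^2.$$

The assertion on $\ker G$ is immediate. ∎

### A.2 Proofs for Section 3

We use the usual description of the projection. For $p\in\mathcal S$, we have $p=\Pi z$ exactly when, in each block, $z-p$ equals a constant on the support of $p$ and is at most that constant elsewhere. We call this constant the *threshold*.

If all the inequalities are strict, then $\Pi$ is affine near $z$ with Jacobian $P$. In that case $R$ has Jacobian

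$$G=(I+\gamma M)^{-1}(I-P+\gamma MP),$$

and $G+G^\top\succeq0$ because $R$ is monotone. Since $Gd=0$ is equivalent to $d=(I-\gamma M)Pd$, we have

$$\ker G=\{(I-\gamma M)h:\ h\in T,\ PMh=0\}. \tag{A.1}$$

If in addition $R(z)=G(z-z^*)$, then one step of (2.4) gives

$$z^+-z^*=\mu(G+\mu I)^{-1}(z-z^*). \tag{A.2}$$

**Proof of Theorem 1.** The profile $p^*=(e_1,\mathbf 1/3)$ satisfies $Mp^*=0$. It is therefore an equilibrium and equals its lift $z^*$. Define

$$\eta_2=(-2,1,1),\qquad\eta_3=(-1,-1,2).$$

For $j\in\{2,3\}$, we have $A\eta_j=-3e_j$. Set

$$w_j=(I-\gamma M)(0,\eta_j)=(3\gamma e_j,\eta_j).$$

Then $\|w_j\|^2=6+9\gamma^2$ and $\langle w_2,w_3\rangle=3$. Write $j'=5-j$ and $\rho=1/(2+3\gamma^2)<1/2$. For small $c_0,t_0>0$, consider

$$\mathcal C_j=\{z^*+t(w_j+\xi):\ 0<t\le t_0,\ \|\xi\|\le c_0\}.$$

*The Jacobian on $\mathcal C_j$.* Take $c_0\le\gamma/2$. The number $t(3\gamma+\xi_1+\xi_j)/2$ lies strictly between $t\xi_{j'}$ and $t(3\gamma+\xi_j)$. For small $t_0$, it is the threshold of the first block, whose projection has support $\{1,j\}$. The projection of the second block has full support.

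Thus $R$ is differentiable on $\mathcal C_j$, with a constant Jacobian $G^{(j)}$. Integrating along the segment from $z^*$ gives $R(z)=G^{(j)}(z-z^*)$ on $\mathcal C_j$.

*Its kernel.* An element of $T$ has the form $h=(\alpha(e_j-e_1),\eta)$ with $\mathbf 1^\top\eta=0$, and $Mh=(A\eta,-\alpha A^\top e_j)$. The first row of $A$ is zero, while row $j$ is nonzero and sums to zero. Hence $PMh=0$ exactly when $\alpha=0$ and $(A\eta)_j=0$. By (A.1),

$$\ker G^{(j)}=\mathrm{span}\,w_{j'}.$$

*The iteration.* The orthogonal projection of $w_j+\xi$ onto this kernel is $\rho'w_{j'}$, where $\rho'=\rho+O(\|\xi\|)$. Decrease $c_0$ so that $\rho'\in[\rho/2,3\rho/2]$ whenever $\|\xi\|\le c_0$. Since $\mu\le\bar\theta\|R(z)\|=O(t)$, Lemma 2 and (A.2) give

$$z^+=z^*+\rho't\,(w_{j'}+\xi'),\qquad\|\xi'\|\le Ct,$$

where $C$ depends only on $\gamma$ and $\bar\theta$. Choose $t_0\le c_0/C$. Each step then maps $\mathcal C_j$ into $\mathcal C_{j'}$ and multiplies $t$ by at most $3/4$.

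It follows that $t_k\to0$, $\xi_k\to0$ and $t_{k+1}/t_k\to\rho$. For small $c_0$, the vector $w_j+\xi$ is never parallel to $w_{j'}$, so the residuals are nonzero. Since $G^{(j)}w_j\ne0$, we obtain $\|R(z_{k+2})\|/\|R(z_k)\|\to\rho^2$. Finally, $z^*+tw_2$ is the lift of $(e_1,\mathbf 1/3+t\eta_2)$, which is a profile for small $t$. ∎

**Proof of Theorem 2.** Define $T$, $P$ and $G$ from the support of $p^*$. Up to a constant on each block, $z^*$ equals $p^*-\gamma s(p^*)$.

Let $\|d\|<\varrho$. The vector $p^*+Pd$ lies in $\mathcal S$ and has the same support as $p^*$. Passing from $z^*$ to $z^*+d$ changes the candidate threshold by the mean of $d$ over the support in that block. This mean, like each coordinate of $d$, has absolute value below $\varrho$. Since $2\varrho\le\gamma\sigma$, the coordinates outside the support remain strictly below the threshold. Therefore

$$\Pi(z^*+d)=p^*+Pd,\qquad R(z^*+d)=Gd\qquad(\|d\|<\varrho). \tag{A.3}$$

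(i) Let $d\perp\ker G$ with $\|d\|<\varrho/2$. A zero of $R$ nearest to $z^*+d$ lies within $2\|d\|<\varrho$ of $z^*$. By (A.3), it belongs to $z^*+\ker G$, so $\mathrm{dist}(z^*+d,Z^*)=\|d\|$. Lemma 1 and scaling give $\|Gd\|\ge\tau\|d\|$ on $(\ker G)^\perp$.

By (A.2) and Lemma 2, $\|z_k-z^*\|$ never increases. Hence (A.3) applies to all iterates, and $R(z_{k+1})=\mu_k(G+\mu_kI)^{-1}R(z_k)$. Since $R(z_k)\in\mathrm{range}\,G$,

$$\|R(z_{k+1})\|\le\frac{\mu_k}{\sqrt{\tau^2+\mu_k^2}}\|R(z_k)\|\le\frac{\theta_k}\tau\|R(z_k)\|^2.$$

The numbers $\mu_k$ are bounded, so the component of $z_k-z^*$ orthogonal to $\ker G$ tends to zero. The component in $\ker G$ is constant. Thus $z_k$ converges to a zero of $R$.

(ii) By (A.3), $p=\Pi z$ has the support of $p^*$, and $p-p^*=P(z-z^*)$. Also $PMp^*=Ps(p^*)=0$, so $PMp=H(p-p^*)$. Consequently,

$$e:=\bar p-p^*=(I-H^\dagger H)(p-p^*)$$

satisfies $e\in T$, $PMe=0$ and $\|e\|\le\|z-z^*\|$.

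The vector $\bar z-z^*=(I-\gamma M)e$ has norm below $\varrho$. By (A.3), $\Pi\bar z=p^*+P(I-\gamma M)e=\bar p$. Now (2.3) gives $R(\bar z)=0$, so $\bar p\in\mathcal E$. Finally, $G(\bar z-z)=R(\bar z)-R(z)=-R(z)$. ∎

**Proof of Lemma 4.** The subproblem is feasible, since $b=x$ is allowed. Every point $x+\frac r2(a-b)$ in it belongs to $\Delta^n$ and is within $\ell_1$ distance $r$ of $x$.

Conversely, let $x'\in\Delta^n$ with $\|x'-x\|_1=2t\le r$. The vector $\min\{x,x'\}$ has mass $1-t\ge r/2-t$. Choose $0\le h\le\min\{x,x'\}$ of mass $r/2-t$. Then

$$a=\tfrac2r\big((x'-x)_++h\big),\qquad b=\tfrac2r\big((x-x')_++h\big)$$

are feasible and represent $x'$.

If $\mathrm{dist}_1(x,X^*)\le r$, the subproblem therefore has value $v$. By (2.2), the new point is within distance $\kappa r/(2K)\le r/2$ of $X^*$. The same argument applies to $y$. By induction, each strategy ends within $\zeta/2$ of its optimal set, after moving at most twice the initial radius.

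By Lemma 3 with $\Lambda=r/2$, each subproblem costs $O(K\log N)$ products. There are $O(\log(2/\zeta))$ subproblems. ∎

**Proof of Lemma 5.** Put $k=|U|$ and $c=\varepsilon/k$. The largest total bonus compatible with a merged profile $p'$ is

$$\beta(p')=\varepsilon\sum_{i\in U}\min\{p_i',c\}\in[0,\varepsilon^2].$$

The gap bound in the bonus game implies

$$\langle s(p),p-p'\rangle+\beta(p')-\beta(p)\le\varepsilon^2/32\qquad\text{for all }p'\in\mathcal S. \tag{A.4}$$

Taking $p'$ to be a pair of best responses gives $\mathrm{gap}(p)\le2\varepsilon^2$. Lemma 4 therefore applies with $r=2K\varepsilon^2$, and yields

$$\mathrm{dist}_1(q,\mathcal E)\le\zeta',\qquad\|q-p\|_1\le8K\varepsilon^2=\varepsilon/16. \tag{A.5}$$

Let $W=\{i\in U:\ p_i\le c/2,\ s_i(p)\le\varepsilon/2\}$ and $\omega=|W|c/2\le\varepsilon/2$. Split $W$ into the players' parts $W_x$ and $W_y$. Define $p'=(x',y')\in\mathcal S$ by

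$$x'=\Big(1-\frac{|W_x|c}2\Big)x+\frac c2\mathbf 1_{W_x},\qquad y'=\Big(1-\frac{|W_y|c}2\Big)y+\frac c2\mathbf 1_{W_y}.$$

Since $s(p)\ge0$, we have $\langle s(p),p-p'\rangle\ge-\omega\varepsilon/2$. Since $p_i'\le c$ on $W$, we have $\beta(p')\ge(1-\omega)\beta(p)+\varepsilon\omega$. Substituting into (A.4) gives

$$\varepsilon^2/32\ge\omega(\varepsilon/2-\varepsilon^2)\ge\omega\varepsilon/4.$$

Thus $\omega\le\varepsilon/8$, which means $|W|\le k/4$.

By (A.5), at most $k/4$ actions satisfy $|q_i-p_i|>c/4$. Discarding these and $W$ leaves at least $k/2$ actions of $U$. Each has $p_i>c/2$ or $s_i(p)>\varepsilon/2$. In the first case, $q_i\ge c/4$. In the second, (2.1) gives $s_i(q)\ge\varepsilon/2-\varepsilon/8\ge c/4$. ∎

**Proof of Theorem 3.** (i) Apply Lemma 5 with $K=\kappa$ and $U=\{i\}$, and let $\zeta'\to0$. Any limit point of the outputs is an equilibrium with $p_i^*+s_i(p^*)\ge\varepsilon/4=1/(512\kappa)$.

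(ii) Let $(x^*,y^*)$ have positive margin. Let $B=\mathrm{supp}\,x^*$, and let $A_B$ consist of the rows of $A$ indexed by $B$. Define

$$V=\{A_B\eta:\ \mathrm{supp}\,\eta\subseteq\mathrm{supp}\,y^*,\ \mathbf 1^\top\eta=0\}.$$

The two off-diagonal blocks of $PMP$ are negative transposes of each other, and each has rank at most $\dim V$. It suffices to bound $\dim V$.

*The unit ball of $V$ is generated by short combinations of columns.* Take $w=A_B\eta\in V$ with $\|w\|_\infty\le1$. For small $t>0$, the vector $y=y^*+t\eta$ lies in $\Delta^m$. Rows outside $B$ pay strictly more than $v$ against $y^*$, so $\min_i(Ay)_i\ge v-t$ for small $t$.

By (2.2), some $y'\in Y^*$ satisfies $\|y-y'\|_1\le\kappa t$. Since $(x^*,y')$ is an equilibrium, $A_By'=v\mathbf 1=A_By^*$. Hence

$$w=A_B\eta',\qquad\eta'=(y-y')/t,\qquad\|\eta'\|_1\le\kappa.$$

*Covering the unit ball.* It follows that $w$ is the mean of a random vector taking values in the set $\{0\}\cup\{\pm\kappa A_Be_j:j\le m\}$. Average $\ell=\lceil32\kappa^2\ln(4n)\rceil$ independent copies. By Hoeffding's inequality, the average differs from $w$ by more than $1/4$ in some coordinate with probability at most

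$$2n\exp\big(-\ell/(32\kappa^2)\big)\le1/2.$$

So every such $w$ is within $\ell_\infty$ distance $1/4$ of one of at most $(2m+1)^\ell$ fixed vectors.

The set $\mathcal B=\{w\in V:\|w\|_\infty\le1\}$ is therefore covered by at most $(2m+1)^\ell$ subsets of diameter at most $1/2$. Each lies in a translate of $\frac12\mathcal B$ within $V$. Comparing volumes gives $2^{\dim V}\le(2m+1)^\ell$. ∎

**Proof of Theorem 4.** (i) By Lemma 3, each bonus game costs $O(K^2\log N)$ products. By Lemma 4 and (3.2), each refinement costs $O(K\log N\log(NK))$. There are $O(\log N)$ rounds, which gives the stated count for every $K\ge1$.

Now suppose $K\ge\kappa$. By Lemma 5, each round at least halves $U$. Thus $U$ is empty after $J\le\lfloor\log_2N\rfloor+1\le N$ rounds.

Let $q^1,\dots,q^J$ be the recorded profiles, and choose $p^{*j}\in\mathcal E$ with $\|q^j-p^{*j}\|_1\le\zeta$. If action $i$ is deleted in round $j$, then (2.1) gives

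$$p_i^{*j}+s_i(p^{*j})\ge\frac{\varepsilon}{4N}-3\zeta\ge\frac{\varepsilon}{8N}.$$

The map $p\mapsto p+s(p)$ is nonnegative and affine on the convex set $\mathcal E$. Hence the average $p^*$ of the $p^{*j}$ has margin $\varepsilon/(8NJ)\ge\sigma$.

The output $z_0$ and the lift $z^*$ of $p^*$ satisfy $\|z_0-z^*\|\le L\zeta$. Since $L^2\le1+\gamma^2N^2$, the choice (3.2) gives $L\zeta<\varrho/L$. Both parts of Theorem 2 now apply.

(ii) Step 3 of Algorithm 3 accepts only equilibria. Conjugate gradients started at zero finds the minimum-norm solution of a consistent positive semidefinite system in at most as many iterations as its rank. Here that solution is $-H^\dagger PMp$, and each iteration uses $O(1)$ products.

If $K\ge\kappa$, part (i) and Theorem 3(ii) show that $\mathrm{rank}\,H\le\mathsf r(K)$. Step 2 then completes the step (3.1), and the algorithm stops. The last guess therefore satisfies $K<2\kappa$. Each guess costs $O(K^2\log^2N+K\log^3N)$ products, and these costs sum geometrically.

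(iii) Replace WarmStart$(K)$ by the lift of $\mathrm{Refine}(p,2,\zeta)$ for an arbitrary $p\in\mathcal S$. Limit conjugate gradients to $1024K$ iterations.

By Theorem 3(i), the unique equilibrium has margin $1/(512\kappa)$. Its support therefore contains at most $1024\kappa$ actions, which bounds the rank of the corresponding $H$. For $K\ge\kappa$, its margin is at least $\sigma$, so Lemma 4 and Theorem 2(ii) show that the guess succeeds. Each guess costs $O(K\log N\log(NK))$ products, and summing proves the claim. ∎

### A.3 Proofs for Section 4

We first show that a generic linear system cannot be solved exactly with few products. The Gaussian conditioning argument is standard; see, for example, Braverman et al. [2020].

**Lemma 6.** Let $Q\in\mathbb R^{r\times r}$ have a density, and fix $b\ne0$. An algorithm making at most $r-2$ products with $Q$ or $Q^\top$ outputs a vector $a$ with $b\in\mathrm{span}(Qa)$ with probability zero.

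**Proof.** Fix the algorithm's random seed. By absolute continuity, it suffices to treat a standard Gaussian $Q$. Regard the output as one further query to $Q$.

Let $\mathcal W$ and $\mathcal U$ be the spans of the earlier queries to $Q$ and $Q^\top$. Before every query, $\dim\mathcal W+\dim\mathcal U\le r-2$. Given the answers so far, the block of $Q$ from $\mathcal W^\perp$ to $\mathcal U^\perp$ is standard Gaussian. This follows by induction, since each new query reveals one row or column of that block in a basis determined by the past.

Initially $b\notin Q\mathcal W$. Consider a query that enlarges $\mathcal W$, which we may take to be a unit vector $w\perp\mathcal W$. If it brings $b$ into $Q\mathcal W$, then $Qw$ must lie in the previously known subspace $Q\mathcal W+\mathbb Rb$. That subspace has dimension at most $\dim\mathcal W+1$.

Conditionally, however, $Qw$ has a density on an affine space of dimension $r-\dim\mathcal U\ge\dim\mathcal W+2$. So this event has probability zero, and $b\notin Q\mathcal W$ holds almost surely throughout. ∎

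**Proof of Theorem 5.** (i) Let $Q$ be an $r\times r$ Hadamard matrix plus a matrix with independent entries uniform in $\big(-\frac1{2\sqrt r},\frac1{2\sqrt r}\big)$. The least singular value of $Q$ is at least $\sqrt r/2$, so

$$\min\{\|Qa\|_\infty,\|Q^\top a\|_\infty\}\ge\frac{\|a\|}2\ge\frac{\|a\|_1}{2\sqrt r}\qquad\text{for all }a. \tag{A.6}$$

Put $b=e_1/4$ and $a^*=Q^{-1}b$. Then $\|a^*\|_1\le\sqrt r\|a^*\|\le1/2$. Define

$$F=[\,Q,\ -Q\,]-b\mathbf 1^\top,\qquad A=\frac12\begin{bmatrix}F\\-F\end{bmatrix}\in[-1,1]^{2r\times2r}.$$

Write $x=(x^+,x^-)$ and $y=(y^+,y^-)$. Set $u=x^+-x^-$ and $d=y^+-y^--a^*$. Then $x^\top Ay=\frac12u^\top Qd$, and (A.6) gives

$$\max_j(A^\top x)_j=\tfrac12\big(\|Q^\top u\|_\infty-u^\top Qa^*\big)\ge\frac{\|u\|_1}{8\sqrt r},\qquad-\min_i(Ay)_i=\tfrac12\|Qd\|_\infty\ge\frac{\|d\|_1}{4\sqrt r}.$$

Both $u=0$ and $d=0$ are feasible. The value is therefore zero, and the equilibria are exactly the profiles with $u=d=0$.

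We now bound $\kappa$. Replacing $x^+$ and $x^-$ by their average reaches $X^*$ at cost $\|u\|_1$.

For $y$, first add $((-d)_+,d_+)$. The resulting nonnegative pair has difference $a^*$ and total mass $1+\|d\|_1$. Twice the mass of its coordinatewise minimum equals $1+\|d\|_1-\|a^*\|_1\ge\|d\|_1$. We can thus subtract a common vector from both halves to restore total mass one. This reaches $Y^*$ at cost at most $2\|d\|_1$. Hence $\kappa\le8\sqrt r$.

Duplicate actions to reach size $n\times m$, which preserves $\kappa$ by Remark 1. Each product with the resulting matrix or its transpose can be simulated by one product with $Q$ or $Q^\top$. Any equilibrium reveals $a^*$, so Lemma 6 applies.

(ii) Let $Q=I+\Xi$, where $\Xi$ has independent entries uniform in $\big(-\frac1{4r},\frac1{4r}\big)$, and let $A=Q/2$. By the Neumann series, $Q^{-1}$ and $Q^{-\top}$ have $\ell_1$ operator norm at most $4/3$. The entries of $Q^{-1}\mathbf 1$ and $Q^{-\top}\mathbf 1$ lie in $[2/3,4/3]$. Normalizing these two vectors gives equilibrium strategies $y^*$ and $x^*$, with all entries at least $1/(2r)$.

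For $y\in\Delta^r$, put $t=v-\min_i(Ay)_i$ and $w=A(y-y^*)$. Then $w\ge-t\mathbf 1$ and $\langle x^*,w\rangle=0$, so $\langle x^*,|w|\rangle\le2t$. It follows that $\|w\|_1\le4rt$ and

$$\|y-y^*\|_1\le\tfrac83\|w\|_1\le11rt.$$

The same argument applies to $x$. Thus the equilibrium is unique and $\kappa\le11r$. Since $\mathbf 1\in\mathrm{span}(Qy^*)$, Lemma 6 with $b=\mathbf 1$ completes the proof. ∎
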